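# Byzantine Resilient Distributed Learning at the Fault-Free Cumulative Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cooperation lowers the error of distributed learning, but Byzantine agents can remove most of this gain at any prescribed iteration. We show that they cannot keep removing it. We consider stochastic gradient descent (SGD) on a fixed synchronous network whose normal agents share a minimizer. Their gradients satisfy restricted secant, linear growth, and variance bounds with known constants. The graph, the dimension, and the number of Byzantine agents are arbitrary. We propose an aggregation rule that learns its weights by comparing old messages with the agent's own later state. Given $\epsilon\in(0,1]$ and a bound on the network size, every normal agent has mean-square deviation $O(1/i)$ at iteration $i$, and its deviations over any window $[T_1,T_2]$ sum to at most $(1/h+\epsilon)\sigma^2\log(T_2/T_1)+C$. Here $\sigma^2$ is the optimal coefficient for an isolated agent, and $h$ is the size of the agent's component in the subgraph of normal agents. The constant $C$ is large, but it is polynomial in the problem parameters and independent of the window and the attack. The coefficient $\sigma^2/h$ is optimal even if the Byzantine agents are known, and no algorithm can guarantee this gain at every single iteration.**

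***Index Terms*—Byzantine attacks, linear speedup, online learning, resilient aggregation, resilient distributed learning.**

## I. Introduction

Robots that estimate a common target, or train a common model, exchange estimates in order to average out their noise. Without faults, a connected team of $n$ agents can divide its mean-square error by $n$. The question is how much of this factor survives when some agents send arbitrary messages.

Li, Abbas, Shabbir, and Koutsoukos [1] study this problem for cooperative SGD on a general graph. Their main theorem asserts an optimality gap of at most $\nu/(\gamma+i)$ at iteration $i$, provided each aggregate lies in the convex hull of the normal neighbors' estimates. They enforce this with centerpoints, which requires that fewer than a $1/(d+1)$ fraction of each neighborhood be Byzantine in dimension $d$. The constant $\nu$ is that of noncooperative SGD, so the bound shows no gain from cooperation. Moreover, the hull condition alone does not imply the bound (see Example 1).

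Sharper results are known with a trusted server. With $f<n/2$ Byzantine workers and bounded noise, the gap for strongly convex objectives is of order $(1/n+(f/n)^2)/i$ up to logarithms, and there are matching lower bounds for each fixed $i$ [2], [3]. When $f/n$ is constant, these rates give only a constant speedup, however large the team.

Those lower bounds use a different attack for each horizon. A robot, however, uses its estimate throughout its operation, and it can check old messages once it has collected more data. We show that such checks prevent the attacks for different horizons from being combined.

The contributions of this article are the following.

1) We give a sufficient condition on the aggregation step under which the error is $O(1/i)$ and the cumulative error grows at the fault-free rate, up to an arbitrarily small loss. Under the assumptions of [1], imposed at every point, the coefficient of $\log T$ in the sum of the first $T$ gaps falls from $\nu$ to $(1/h+\epsilon)\nu$. Here $h$ counts the normal agents connected to the given agent through normal agents.
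2) We construct a rule that meets the condition on every undirected graph, in every dimension, and for any number of Byzantine agents. An agent sends at most one vector per iteration and uses neither signatures nor knowledge of the topology. On a complete graph, the factor $1/n+(f/n)^2$ above becomes $1/(n-f)+\epsilon$ in the cumulative error, for every $f<n$.
3) We determine the optimal coefficient of the cumulative mean-square deviation exactly. We also show that a factor of order $\log n$ in the worst single iteration is a necessary price for attaining it.

The gain concerns long horizons. The cumulative bound has an additive constant that is a polynomial of high degree, and we have not tried to optimize it.

Section II reviews earlier work, and Section III states the model. Section IV gives the sufficient condition, the convergence analysis, and the lower bounds. Section V constructs the aggregation rule and proves the main result, Theorem 2. Section VI concludes.

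## II. Related Work

*Safe Aggregation:* The rule of [1] selects a point that lies in the hull of the normal estimates, whichever neighbors are faulty. Centerpoints can now be computed in randomized polynomial time [4], but this does not change their tolerance. Karimireddy, He, and Jaggi [5] showed that median-type rules can fail under skewed noise, and that a server needs the history of the messages in order to converge under attack. Our rule uses history and does not enforce the hull condition.

*Statistical Rates:* Optimal or nearly optimal rates with a server appear in [2], [3], [6], [7]. Robust gossip methods [8], [9] handle sparse graphs when the Byzantine weight is small relative to a spectral quantity. We borrow self-centered clipping from [8]. Zhang et al. [10] prune the graph by statistical identification and, with high probability, recover the fault-free order of convergence for nonconvex objectives. To our knowledge, no earlier result attains the fault-free coefficient of the cumulative error for strongly convex problems under arbitrary attacks.

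*Validation With Local Data:* Scoring messages by a trusted loss tolerates many faulty agents [11], [12]. Judging advice by its later performance is also used in collaborative bandit problems [13], [14]. The closest precedent for our network analysis is the work of Kearns, Roth, and Ryu [15]. In a model without faults, they show that least-squares predictions passed along a long path compete with a predictor that sees all features. Lemma 5 adapts their argument to convex combinations learned online.

*Other Tools:* We use online gradient descent [16], interleaved learners for delayed feedback [17], the metric median of independent estimates [18], [19], and the SGD recursion and growing batches described in [20].

## III. Problem Formulation

We use the following notation. Logarithms are natural unless a base is shown.

- $\|\cdot\|$: Euclidean norm.
- $\|X\|_{L^p}$: the quantity $(\mathbb E\|X\|^p)^{1/p}$.
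- $\Pi_{x,r}$: projection onto the closed ball with center $x$ and radius $r$.
- $(u)_+$: the maximum of $u$ and $0$.

Projections are nonexpansive. Hence, for all $y$ and $\theta$,

$$\|\Pi_{x,r}(y)-\theta\|\le\|y-\theta\|+(\|x-\theta\|-r)_+.\tag{1}$$

### A. Distributed Learning

At most $n$ agents form a fixed undirected graph. The neighborhood $\mathcal N_k$ of agent $k$ includes $k$. The set of normal agents is $\mathcal N$.

At each iteration $i\ge1$, a normal agent $k$ draws one sample distributed as $\xi_k$, exchanges messages with its neighbors, and reports a state $\theta_{k,i}\in\mathbb R^d$. New samples are independent of each other and of the past. The agent has loss $\ell_k$ and differentiable risk $f_k(\theta)=\mathbb E[\ell_k(\theta;\xi_k)]$, with $\mathbb E[\nabla\ell_k(\theta;\xi_k)]=\nabla f_k(\theta)$. The objective is to minimize $F=|\mathcal N|^{-1}\sum_{k\in\mathcal N}f_k$.

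*Assumption 1:* (Common minimizer) There are $\theta^*$ and $0<a\le b$ such that, for all $k\in\mathcal N$ and all $\theta$,

$$\nabla f_k(\theta)^\top(\theta-\theta^*)\ge a\|\theta-\theta^*\|^2,\qquad\|\nabla f_k(\theta)\|\le b\|\theta-\theta^*\|.$$

*Assumption 2:* (Variance) There are $0<M_k\le M$ such that, for all $k\in\mathcal N$ and all $\theta$,

$$\mathbb E\|\nabla\ell_k(\theta;\xi_k)-\nabla f_k(\theta)\|^2\le M_k+b^2\|\theta-\theta^*\|^2.$$

The agents know $a$, $b$, $M$, and $n$. Their initial states are deterministic and within distance $R$ of $\theta^*$, where $R$ need not be known. We write

$$\kappa=\frac ba,\qquad\sigma^2=\frac M{a^2},\qquad\mathrm{MSD}_{k,i}=\mathbb E\|\theta_{k,i}-\theta^*\|^2,\qquad\Delta_{k,i}=\mathbb E[F(\theta_{k,i})-F(\theta^*)].$$

The next lemma shows that our assumptions cover the setting of [1]. The moment conditions, which [1] states along the iterates, are read here as holding at every point. The proof is in Appendix A.

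*Lemma 1:* Let each $f_k$ be convex, and let $F$ be $c$-strongly convex with $L$-Lipschitz gradient. Suppose that, for some $\mu>0$, all $k\in\mathcal N$, and all $\theta$,

$$\nabla F^\top\nabla f_k\ge\mu\|\nabla F\|^2,\qquad\|\nabla f_k\|\le\mu_G\|\nabla F\|,\qquad\mathbb E\|\nabla\ell_k-\nabla f_k\|^2\le M_k+V_k\|\nabla F\|^2,$$

with $M_k>0$. Then Assumptions 1 and 2 hold with $a=c\mu/2$, $b=L\max\{\mu_G,\max_k\sqrt{V_k}\}$, and $M=\max_kM_k$.

In this setting, the constant of [1, Th. 1] for stepsizes $\beta_0/(\gamma+i)$ satisfies

$$\nu\ge\frac{\beta_0^2LM}{2(\beta_0c\mu-1)}\ge\frac{2LM}{c^2\mu^2}=\frac L2\sigma^2.\tag{2}$$

### B. Byzantine Attacks and the Fault-Free Benchmark

The agents outside $\mathcal N$ are Byzantine. This set is fixed and unknown, and its size is unrestricted. Byzantine agents may collude and may send different vectors to different neighbors. They know $\theta^*$, the algorithm, and all samples drawn so far, but not future samples.

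*Definition 1:* (Normal Component) For $k\in\mathcal N$, let $\mathcal C_k$ be the component of $k$ in the subgraph induced by $\mathcal N$. Set $h_k=|\mathcal C_k|$ and

$$\bar\sigma_k^2=\Big(a^2\sum_{l\in\mathcal C_k}M_l^{-1}\Big)^{-1}\le\frac{\sigma^2}{h_k}.$$

Byzantine agents can block all information from outside $\mathcal C_k$. Our benchmark is therefore $\bar\sigma_k^2/i$, the rate for optimally pooling the data in $\mathcal C_k$.

The following instance of the bias described in [5] explains why we do not build on the hull condition.

*Example 1:* Take three normal agents on a complete graph, with $d=1$ and a common initial state in $[0,1]$. Let $\ell_k(\theta;\xi)=(\theta-\xi)^2/2$, where $\xi$ is the square of a uniform variable on $[0,1]$. The assumptions of [1] hold, and $\theta^*=1/3$. The centerpoint is the median, so the agents keep a common state that obeys

$$\theta_i=(1-\alpha_i)\theta_{i-1}+\alpha_i\operatorname{med}(\xi_1^i,\xi_2^i,\xi_3^i).$$

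The median has mean $3/10$. Since $\sum_i\alpha_i=\infty$, we get $\mathbb E\theta_i\to3/10\ne\theta^*$. The passage from (10) to (11) in [1] treats the combination weights as independent of the noise. It is valid for deterministic weights, but not for centerpoints.

## IV. Resilient Distributed Learning

This section describes the learning algorithm with an unspecified aggregation step. It then gives a sufficient condition on that step and shows that the resulting rate is optimal.

### A. Cooperative SGD in Epochs

Fix $\epsilon\in(0,1]$ and put $\beta=\epsilon/(40\kappa^2)$ and $\alpha=\beta/a$. Let $J$ be the least odd positive integer such that $2^J\ge K^{16}$, where

$$U=\Big\lceil\frac{4\cdot10^5J}{\epsilon\beta}\Big\rceil,\qquad K=4n^2U^2.$$

Since $K$ grows polynomially in $J$, this integer exists, and $5\le J=O(\log(2n\kappa/\epsilon))$. Set

$$\delta=K^{-4},\qquad\Lambda=68^2J\sigma^2,\qquad I=\lceil(K+1)/\beta^2\rceil.$$

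For $t\ge0$, define

$$\omega_t=I(1+\beta)^t,\qquad i_t=\lceil\omega_t\rceil,\qquad r_t=\sqrt{\Lambda/\omega_t}.$$

Epoch $t$ consists of iterations $i_t+1,\dots,i_{t+1}$. Its last $K$ iterations are used for aggregation. The number of the remaining iterations is

$$m_t=i_{t+1}-i_t-K\ge(1-\beta)\beta\omega_t.\tag{3}$$

Each agent runs $J$ private copies of noncooperative SGD from its initial state and feeds its samples to them in turn. Step $j=0,1,\dots$ of a copy has stepsize $2/(a(j+4\kappa^2))$. At iteration $i$, the *anchor* $z_{k,i}$ is the copy that needs the smallest ball around it to contain more than half of the copies. Let $\rho_i=\frac12\sqrt{\Lambda/i}$.

For $i<i_1$, the agent reports $\theta_{k,i}=z_{k,i}$. In epoch $t$, it sets $x_{k,t}=\theta_{k,i_t}$ and computes the mean $G_{k,t}$ of the gradients at $x_{k,t}$ over the first $m_t$ samples of the epoch. These samples also feed the private copies. The update is

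$$\hat x_{k,t}=\Pi_{x_{k,t},\,Ur_t}(x_{k,t}-\alpha G_{k,t}),\qquad\text{(SGD)}\tag{4}$$

$$y_{k,t}=\text{output of }K\text{ aggregation rounds started from }(\hat x_{l,t})_l,\qquad\text{(Aggregation)}\tag{5}$$

$$\theta_{k,i}=\Pi_{z_{k,i},\,\rho_i}(y_{k,t})\quad\text{for }i_{t+1}\le i<i_{t+2}.\qquad\text{(Projection)}\tag{6}$$

For the analysis, let $i^\circ=4J\kappa^4R^2/\sigma^2$, and let $t^\circ$ be the least $t$ with $i_t\ge i^\circ$. Put $D_{k,i}=(\|z_{k,i}-\theta^*\|-\rho_i)_+$. The next two lemmas hold under Assumptions 1 and 2 for every aggregation rule, every attack, and every $k\in\mathcal N$. They are proved in Appendices B and C.

*Lemma 2:* For all $i\ge1$,

$$\mathrm{MSD}_{k,i}\le\frac{82^2J(\sigma^2+\kappa^2R^2)}{i}.\tag{7}$$

For $t\ge t^\circ$ and $i\ge i_t$,

$$\|D_{k,i}\|_{L^4}\le\delta r_t,\qquad\|x_{k,t}-\theta^*\|\le r_t+D_{k,i_t},\qquad\|x_{k,t}-\theta^*\|_{L^4}\le2r_t.\tag{8}$$

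*Lemma 3:* Let $(p_l)_{l\in\mathcal C_k}$ be the probability vector proportional to $(M_l^{-1})$, and let $\bar x_{k,t}=\sum_lp_l\hat x_{l,t}$. For $t\ge t^\circ$, we have $\|\hat x_{k,t}-\theta^*\|_{L^2}\le4r_t$ and

$$\frac{\mathbb E\|\bar x_{k,t}-\theta^*\|^2}{r_t^2}\le(1-2\beta+2\kappa^2\beta^2)\sum_{l\in\mathcal C_k}p_l\frac{\mathbb E\|x_{l,t}-\theta^*\|^2}{r_t^2}+\frac{\beta\bar\sigma_k^2}{(1-\beta)\Lambda}+\frac5U.\tag{9}$$

### B. Sufficient Condition and Convergence Analysis

The ideal aggregate is $\bar x_{k,t}$, which agent $k$ cannot compute. We only ask that the actual aggregate be as accurate in total over many epochs.

Call a finite set $\mathcal T$ of consecutive epochs, all at least $t^\circ$, an *interval*. For random sequences $u=(u_t)$ and $u'=(u'_t)$, define the inner product

$$\langle u,u'\rangle_{\mathcal T}=\sum_{t\in\mathcal T}r_t^{-2}\,\mathbb E[u_t^\top u'_t],$$

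and let $\|\cdot\|_{\mathcal T}$ be its norm. A symbol without its epoch index denotes the whole sequence.

*Sufficient Condition.* There is a constant $C_1$ such that, for every attack and every $k\in\mathcal N$, we have $\|y_{k,t}-x_{k,t}\|\le3Kr_t$ for all $t$, and, for every interval $\mathcal T$,

$$\|y_k-\theta^*\|_{\mathcal T}^2\le\|\bar x_k-\theta^*\|_{\mathcal T}^2+\frac{33|\mathcal T|}U+C_1.\tag{10}$$

*Theorem 1:* Let Assumptions 1 and 2 and the sufficient condition hold. Then, for every attack, every $k\in\mathcal N$, and all integers $1\le T_1\le T_2$,

$$\sum_{i=T_1}^{T_2}\mathrm{MSD}_{k,i}\le(\bar\sigma_k^2+\epsilon\sigma^2)\log\frac{T_2}{T_1}+C,\tag{11}$$

where

$$C=2\Lambda(C_1+5)+82^2J(\sigma^2+\kappa^2R^2)\big(1+\log(4I+4i^\circ)\big).$$

*Proof:* Since $i_{t+1}\le2i_t$, we have $i_{t^\circ+1}\le4I+4i^\circ$. By (7), the iterations before $i_{t^\circ+1}$ contribute at most the second term of $C$. We may thus assume $T_1\ge i_{t^\circ+1}$ and prove (11) with the first term alone.

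Choose $t_1,t_2$ with $i_{t_j+1}\le T_j<i_{t_j+2}$, and let $\mathcal T=\{t_1,\dots,t_2\}$. Then $T_2\ge\omega_{t_2+1}$ and $T_1<\omega_{t_1+2}$, so $T_2/T_1\ge(1+\beta)^{|\mathcal T|-2}$. As $\log(1+\beta)\ge\beta/(1+\beta)$,

$$\beta|\mathcal T|\le(1+\beta)\log(T_2/T_1)+2\beta.\tag{12}$$

For $l\in\mathcal C_k$ and $t\ge t^\circ$, put

$$\Phi_{l,t}=r_t^{-2}\,\mathbb E\|y_{l,t}-\theta^*\|^2+1/U.$$

The sufficient condition and (8) give $\|y_{l,t}-\theta^*\|_{L^2}\le4Kr_t$. Also $8K\delta+\delta^2\le1/U$. Hence (1), (6), and (8) yield

$$\mathrm{MSD}_{l,i}\le\big(\|y_{l,t}-\theta^*\|_{L^2}+\delta r_t\big)^2\le r_t^2\Phi_{l,t}\qquad(i_{t+1}\le i<i_{t+2}).\tag{13}$$

Let $Z=\max_{l\in\mathcal C_k}\sum_{t\in\mathcal T}\Phi_{l,t}$, which is finite. Apply (8) to the first epoch of $\mathcal T$, and apply (13) at $i=i_{t+1}$ to the later ones. Since $r_t^2=(1+\beta)r_{t+1}^2$, this gives

$$\|x_l-\theta^*\|_{\mathcal T}^2\le4+(1+\beta)Z\qquad(l\in\mathcal C_k).$$

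All agents of $\mathcal C_k$ have the same ideal aggregate. Combining (9) and (10), we obtain

$$Z\le(1+\beta)(1-2\beta+2\kappa^2\beta^2)Z+|\mathcal T|\Big(\frac{\beta\bar\sigma_k^2}{(1-\beta)\Lambda}+\frac{39}U\Big)+C_1+4.$$

The factor of $Z$ on the right is at most $1-\beta(1-4\kappa^2\beta)$. The choice of $U$ gives $39/U\le\beta\epsilon\sigma^2/(2\Lambda)$. Therefore

$$\beta\Lambda Z\le\frac{\beta|\mathcal T|(\bar\sigma_k^2+\epsilon\sigma^2/2)+\Lambda(C_1+4)}{(1-\beta)(1-4\kappa^2\beta)}.\tag{14}$$

We have $i_{t+2}-i_{t+1}\le\beta\omega_{t+1}+1\le(1+2\beta)\beta\omega_t$ and $\omega_tr_t^2=\Lambda$. By (13), the sum in (11) is thus at most $(1+2\beta)\beta\Lambda Z$. Finally,

$$\frac{(1+\beta)(1+2\beta)}{(1-\beta)(1-4\kappa^2\beta)}\le\frac1{1-\epsilon/5}\le1+\frac\epsilon4,$$

and $(1+\epsilon/4)(\bar\sigma_k^2+\epsilon\sigma^2/2)\le\bar\sigma_k^2+\epsilon\sigma^2$. Substituting (12) into (14) proves the claim. □

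*Remark 1:* The bound also controls most individual iterations. For $\lambda>1$, let $B$ be the set of $i$ with $\mathrm{MSD}_{k,i}>\lambda(\bar\sigma_k^2+\epsilon\sigma^2)/i$. By (11),

$$\limsup_{T\to\infty}\frac1{\log T}\sum_{i\in B,\ i\le T}\frac1i\le\frac1\lambda.$$

### C. Limits of Cooperation

Consider the *Gaussian instance* with $d=1$, initial states $0$, and

$$\ell_l(\theta;\xi)=\tfrac a2(\theta-\xi)^2,\qquad\xi_l\sim N(\theta^*,M_l/a^2).$$

It satisfies Assumptions 1 and 2 with $b=a$.

*Proposition 1:* On the Gaussian instance, the following hold for every graph and every algorithm.

1) Fix the Byzantine set, which the algorithm may know, and let its members always send $0$. For every $k\in\mathcal N$, $R>0$, and $1\le T_1\le T_2$, some $\theta^*\in[-R,R]$ satisfies
$$\sum_{i=T_1}^{T_2}\mathrm{MSD}_{k,i}\ge\bar\sigma_k^2\log\frac{T_2}{T_1}-\bar\sigma_k^2\log\Big(1+\frac{\pi^2\bar\sigma_k^2}{R^2}\Big).$$
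2) Let all $M_l=M$, and let the Byzantine set be unknown to the algorithm. Suppose that, for some $k$, $i$, and $S\ge e$, we have $\mathrm{MSD}_{k,i}\le\sigma^2/(Si)$ when all agents are normal and $\theta^*=0$. Then, for $\theta^*=\sigma\sqrt{(\log S)/i}$, some attack by the agents other than $k$ forces
$$\mathrm{MSD}_{k,i}\ge\big(\sqrt{\log S}-1\big)^2\sigma^2/i.$$

*Proof:* 1) Apart from independent randomness, $\theta_{k,i}$ depends only on the first $i$ samples of the agents in $\mathcal C_k$. These samples have Fisher information $i/\bar\sigma_k^2$. Give $\theta^*$ the prior density $R^{-1}\cos^2(\pi\theta/(2R))$ on $[-R,R]$, whose information is $\pi^2/R^2$.

The van Trees inequality [21] bounds the Bayes mean-square error below by the reciprocal of the sum of these two informations. The prior average of $\mathrm{MSD}_{k,i}$ is therefore at least $\bar\sigma_k^2/(i+u)$, where $u=\pi^2\bar\sigma_k^2/R^2$. The claim follows from

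$$\sum_{i=T_1}^{T_2}\frac1{i+u}\ge\log\frac{T_2}{T_1(1+u)}.$$

2) We use the constrained risk argument of Brown and Low [22]. Let the other agents follow the algorithm on simulated samples of mean $0$. This execution differs from the attack-free one only in the law of the $i$ samples of agent $k$. Under the attack-free law, the likelihood ratio has second moment $\exp(i(\theta^*)^2/\sigma^2)=S$. By the Cauchy–Schwarz inequality, $|\mathbb E\theta_{k,i}|\le\sigma/\sqrt i$ under attack. The squared bias gives the stated bound. □

Part 1 shows that $\bar\sigma_k^2$ in (11) cannot be lowered.

For part 2, take a connected graph with exactly $n\ge9$ agents and $\epsilon=1/n$. Any algorithm that satisfies (11) meets the hypothesis with $S=n/3$ for infinitely many $i$. At each of these iterations, some instance and attack force an error $\Omega(\sigma^2\log n/i)$. Thus (11) cannot hold term by term, and for these parameters the factor $J=O(\log n)$ in (7) has the right order.

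## V. Resilient Aggregation

It remains to satisfy (10) using only messages from neighbors. We first make each agent's aggregate competitive with every normal input it receives. We then extend this local property to the whole component.

### A. Learning the Weights in Hindsight

Set $y^0_{k,t}=\hat x_{k,t}$. In round $s=1,\dots,K$ of epoch $t$, every normal agent $l$ sends $y^{s-1}_{l,t}$ to its neighbors. Agent $k$ forms one candidate for each $l\in\mathcal N_k$ and one additional candidate with the special index $0$:

$$u^s_{lk,t}=\Pi_{x_{k,t},\,(U+2s)r_t}(\text{vector received from }l),\qquad u^s_{0k,t}=\hat x_{k,t}.$$

A missing or malformed message is replaced by $x_{k,t}$. The agent then computes

$$y^s_{k,t}=\sum_{l\in\mathcal N_k\cup\{0\}}w^s_{lk}(t)\,u^s_{lk,t},\tag{15}$$

where $w^s_k(t)$ is a probability vector. The output in (5) is $y_{k,t}=y^K_{k,t}$. By construction,

$$\|y^s_{k,t}-x_{k,t}\|\le(U+2s)r_t\le3Kr_t\qquad(0\le s\le K).\tag{16}$$

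The candidates of an epoch are scored $\tau$ epochs later, where $\tau$ is the least integer with $(1+\beta)^\tau\ge\delta^{-2}$. By then, Lemma 2 makes the agent's own state a good substitute for $\theta^*$ at the scale $r_t$. Define

$$v_{k,t}=\Pi_{x_{k,t},\,r_t}(x_{k,t+\tau}),\qquad q^s_{lk}(t)=\frac{(y^s_{k,t}-v_{k,t})^\top(u^s_{lk,t}-x_{k,t})}{18K^2r_t^2}\in[-1,1].$$

The weights are uniform for $t<\tau$. Afterwards they follow

$$w^s_k(t+\tau)=\operatorname{Proj}\Big(w^s_k(t)-\frac{\delta}{n+1}\,q^s_k(t)\Big),\tag{17}$$

where $\operatorname{Proj}$ is the Euclidean projection onto the probability simplex. The state $x_{k,t+\tau}$ is known when epoch $t+\tau$ begins, so the rule is causal.

*Lemma 4:* Let Assumptions 1 and 2 hold, and let $k\in\mathcal N$ and $1\le s\le K$. Let $u'$ be either $\hat x_k$ or $y^{s-1}_l$ for a normal $l\in\mathcal N_k$. For every attack and every interval $\mathcal T$,

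$$\langle y^s_k-\theta^*,\,y^s_k-u'\rangle_{\mathcal T}\le\zeta\triangleq18K^2\Big(\delta|\mathcal T|+\frac{\tau(n+1)}\delta\Big).\tag{18}$$

*Proof:* We drop the indices $k$ and $s$. Let $u$ be the candidate formed from $u'$, let $\mathbf e$ be the corresponding vertex of the simplex, and put $\eta=\delta/(n+1)$. Since the projection in (17) is nonexpansive,

$$q(t)^\top(w(t)-\mathbf e)\le\frac{\|w(t)-\mathbf e\|^2-\|w(t+\tau)-\mathbf e\|^2}{2\eta}+\frac\eta2\|q(t)\|^2.$$

Here $\|w(t)-\mathbf e\|^2\le2$ and $\|q(t)\|^2\le n+1$. The sum over $\mathcal T$ telescopes within each residue class modulo $\tau$. By (15), on every sample path,

$$\sum_{t\in\mathcal T}\frac{(y_t-v_t)^\top(y_t-u_t)}{18K^2r_t^2}\le\frac{\tau(n+1)}\delta+\frac{\delta|\mathcal T|}2.\tag{19}$$

To pass from $v_t$ to $\theta^*$ and from $u_t$ to $u'_t$, write

$$(y_t-\theta^*)^\top(y_t-u'_t)=(y_t-v_t)^\top(y_t-u_t)+(v_t-\theta^*)^\top(y_t-u_t)+(y_t-\theta^*)^\top(u_t-u'_t).$$

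By (1) and (8), $\|v_t-\theta^*\|_{L^2}\le2r_{t+\tau}+\delta r_t\le3\delta r_t$. Also $\|y_t-u_t\|\le6Kr_t$. The second term thus has mean at most $18K\delta r_t^2$.

The third term vanishes if $u'=\hat x_k$. If $u'=y_l^{s-1}$, then (8) and (16) give

$$\|u'_t-x_{k,t}\|\le(U+2s-2)r_t+\|x_{l,t}-x_{k,t}\|\le(U+2s)r_t+D_{k,i_t}+D_{l,i_t}.$$

Hence $\|u_t-u'_t\|_{L^2}\le2\delta r_t$. Since $\|y_t-\theta^*\|_{L^2}\le4Kr_t$, the third term has mean at most $8K\delta r_t^2$.

The two errors sum to at most $9K^2\delta r_t^2$. Together with the expectation of (19), this proves (18). □

A Byzantine neighbor enters this proof only as one more bounded candidate. This is why the number of such neighbors is unrestricted.

### B. From Neighborhoods to the Normal Component

We now follow the estimates along a walk that tours $\mathcal C_k$ many times, as in [15]. The error almost decreases along the walk, so the estimate barely moves during some tour. That estimate is then competitive with the inputs of all agents at once. The walk appears only in the proof.

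*Lemma 5:* Under Assumptions 1 and 2, the rule (15), (17) satisfies the sufficient condition with $C_1=54K^7\tau(n+1)$.

*Proof:* The bound on $\|y_{k,t}-x_{k,t}\|$ is (16). Fix $k\in\mathcal N$ and an interval $\mathcal T$. All norms and inner products below are those of $\mathcal T$.

Traversing a spanning tree of $\mathcal C_k$ gives a closed walk from $k$ that visits every agent of $\mathcal C_k$. Pad it to length $2n$ by staying at $k$, and call it a tour. Repeating the tour $2nU^2$ times gives a walk $k_0,\dots,k_K$ with $k_0=k_K=k$. Put

$$Y_s=y^s_{k_s}-\theta^*,\qquad X_l=\hat x_l-\theta^*.$$

Then $Y_0=X_k$, and Lemma 3 gives $\|X_l\|^2\le16|\mathcal T|$. Lemma 4 gives $\langle Y_s,Y_s-Y_{s-1}\rangle\le\zeta$ and $\langle Y_s,Y_s-X_{k_s}\rangle\le\zeta$. Equivalently,

$$\|Y_s\|^2+\|Y_s-Y_{s-1}\|^2\le\|Y_{s-1}\|^2+2\zeta,\tag{20}$$

$$\|Y_s\|^2\le\langle Y_s,X_{k_s}\rangle+\zeta.\tag{21}$$

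Let $A=16|\mathcal T|+2K\zeta$. Summing (20) shows that $\sum_{s=1}^K\|Y_s-Y_{s-1}\|^2\le A$. Some tour therefore contributes at most $A/(2nU^2)$ to this sum. Let $Y$ be the last vector of that tour. By the Cauchy–Schwarz inequality, $\|Y_s-Y\|\le\sqrt A/U$ throughout the tour.

For $l\in\mathcal C_k$, choose a step $s\ge1$ of this tour with $k_s=l$. From (20), (21), and $\|X_l\|\le\sqrt A$,

$$\|Y\|^2\le\|Y_s\|^2+4n\zeta\le\langle Y,X_l\rangle+\frac AU+(4n+1)\zeta.$$

Average over $l$ with the weights $p_l$, and set $\bar X=\bar x_k-\theta^*$. Using $2\langle Y,\bar X\rangle\le\|Y\|^2+\|\bar X\|^2$, we get

$$\|Y\|^2\le\|\bar X\|^2+\frac{2A}U+(8n+2)\zeta.$$

By (20), $\|Y_K\|^2\le\|Y\|^2+2K\zeta$. Since $4K/U+8n+2\le K$,

$$\|Y_K\|^2\le\|\bar X\|^2+\frac{32|\mathcal T|}U+3K\zeta.$$

Finally, $3K\zeta=54|\mathcal T|/K+C_1\le|\mathcal T|/U+C_1$, and $Y_K=y_k-\theta^*$. This is (10). □

We can now state the main result.

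*Theorem 2:* Let Assumptions 1 and 2 hold on any undirected graph with at most $n$ agents, any number of which are Byzantine. Let $\epsilon\in(0,1]$, and let the normal agents run (4)–(6) with the rule (15), (17). Then, for every attack, every $k\in\mathcal N$, all $i\ge1$, and all $1\le T_1\le T_2$,

$$\mathrm{MSD}_{k,i}=O\Big(\frac{(\sigma^2+\kappa^2R^2)\log(2n\kappa/\epsilon)}i\Big),\qquad\sum_{i=T_1}^{T_2}\mathrm{MSD}_{k,i}\le(\bar\sigma_k^2+\epsilon\sigma^2)\log\frac{T_2}{T_1}+C.$$

The implied constant is absolute, and $C/\sigma^2$ is bounded by a polynomial in $n$, $\kappa$, $1/\epsilon$, and $R/\sigma$.

In the setting of Lemma 1, we also have $\Delta_{k,i}=O(1/i)$ and, with $\nu$ the constant of [1, Th. 1],

$$\sum_{i=T_1}^{T_2}\Delta_{k,i}\le\Big(\frac1{h_k}+\epsilon\Big)\nu\log\frac{T_2}{T_1}+\frac{LC}2.$$

*Proof:* The first bound is (7). The second follows from Theorem 1 and Lemma 5. The parameters $J$, $K$, $I$, and $\tau$ are polynomially bounded in $n$, $\kappa$, and $1/\epsilon$, which gives the claim about $C$. For the last part, use $\Delta_{k,i}\le\frac L2\mathrm{MSD}_{k,i}$, the bound $\bar\sigma_k^2\le\sigma^2/h_k$, and (2). □

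*Remark 2:* In each iteration, an agent draws one sample, evaluates at most two gradients, and broadcasts at most one vector in $\mathbb R^d$. It communicates in only $O(K\beta^{-1}\log T)$ of the first $T$ iterations. Its memory and its arithmetic work per iteration are linear in $d$ and polynomial in $n$, $\kappa$, and $1/\epsilon$.

Because (11) holds on every window, both $\epsilon$ and the knowledge of $n$ can be removed, at a small cost in the bound for single iterations.

*Proposition 2:* Under Assumptions 1 and 2, there is an algorithm that uses only $a$, $b$, and $M$ and satisfies, for every $k\in\mathcal N$ and uniformly over attacks,

$$\mathrm{MSD}_{k,i}=O\Big(\frac{\log\log\log i}i\Big),\qquad\sum_{i=1}^T\mathrm{MSD}_{k,i}\le(\bar\sigma_k^2+o(1))\log T,$$

as $i,T\to\infty$. By Proposition 1, the coefficient $\bar\sigma_k^2$ is minimax optimal.

*Proof:* Let $N_j=2^{2^j}$. For $j\ge2$, start a new instance of the algorithm from the initial states after iteration $N_{j-1}$, with size bound $j$ and $\epsilon=1/j$. Report its states for $N_j\le i<N_{j+1}$, and then stop it. Before $N_2$, report the initial state. At most two instances run at a time, and they share the samples.

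While instance $j$ reports, its own clock is at least $i/2$, and $j\le\log_2\log_2i$. The bound (7) holds whether or not the size bound is correct, and here $J=O(\log(j\kappa))$. This gives the first claim.

The finitely many instances whose size bound is too small contribute a constant to the sum. For any other instance and $N_j\le T'<N_{j+1}$, Theorem 2 bounds the contribution of $[N_j,T']$ by

$$\Big(\bar\sigma_k^2+\frac{\sigma^2}j\Big)\log\frac{2T'}{N_j}+C^{(j)},$$

where $C^{(j)}$ is polynomial in $j$. Up to time $T$, the terms $\log(T'/N_j)$ sum to at most $\log T$. Their sum with weights $1/j$ is $o(\log T)$. The remaining terms total a polynomial in $\log\log T$. □

## VI. Conclusion

For learning with a common minimizer under Assumptions 1 and 2, the optimal cumulative mean-square deviation of a normal agent is $(\bar\sigma_k^2+o(1))\log T$. This holds on every undirected graph, in every dimension, and for every fixed set of Byzantine agents. To leading order in this measure, Byzantine agents do no more harm than their removal from the graph. They can still spoil selected iterations, and Proposition 1 shows that this is unavoidable.

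The results are theoretical, and we report no experiments. Our additive constant is far too large for the bound to be useful at practical horizons. Finding its optimal dependence on the network is the main open problem. Moving targets are another, since scoring old messages with later data relies on a fixed minimizer.

## Appendix A: Proof of Lemma 1

Let $\theta^*$ minimize $F$. The bound $\|\nabla F(\theta)\|\le L\|\theta-\theta^*\|$ gives Assumption 2 and the second inequality of Assumption 1. In particular, $\nabla f_k(\theta^*)=0$. The Cauchy–Schwarz inequality and strong convexity give

$$\|\nabla f_k(\theta)\|\ge\mu\|\nabla F(\theta)\|\ge c\mu\|\theta-\theta^*\|.$$

Let $\psi(r)$ be the minimum of $f_k$ on the sphere of radius $r$ around $\theta^*$. This function is continuous. For $r>0$, the gradient at a minimizer on the sphere is radial, points outward by convexity, and has norm at least $c\mu r$. Moving inward from that minimizer shows that

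$$\liminf_{u\downarrow0}\frac{\psi(r)-\psi(r-u)}u\ge c\mu r.$$

Hence $\psi(r)-c\mu r^2/2$ is nondecreasing. By convexity,

$$\nabla f_k(\theta)^\top(\theta-\theta^*)\ge f_k(\theta)-f_k(\theta^*)\ge\frac{c\mu}2\|\theta-\theta^*\|^2.\qquad\square$$

## Appendix B: Proof of Lemma 2

Let $E_j$ be the mean-square deviation of a private copy after $j$ steps, and put $x=j+4\kappa^2$. By Assumptions 1 and 2,

$$E_{j+1}\le\Big(1-\frac4x+\frac{8\kappa^2}{x^2}\Big)E_j+\frac{4\sigma^2}{x^2}\le\Big(1-\frac2x\Big)E_j+\frac{4\sigma^2}{x^2}.$$

Since $(x-1)/x^2\le1/(x+1)$ and $(x-2)/x^3\le1/(x+1)^2$, induction gives

$$E_j\le\frac{4\sigma^2}x+\frac{16\kappa^4R^2}{x^2}.$$

At iteration $i$, every copy has $x\ge\max\{i/J,4\kappa^2\}$. Its mean-square deviation is thus at most $\varsigma^2$, where we may take

$$\varsigma^2=\frac{4J(\sigma^2+\kappa^2R^2)}i\quad\text{for all }i,\qquad\varsigma^2=\frac{8J\sigma^2}i\quad\text{for }i\ge i^\circ.\tag{22}$$

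Suppose that more than half of the copies are within $u/3$ of $\theta^*$. Then the ball that defines the anchor has radius at most $2u/3$ and contains one of these copies, so $\|z_{k,i}-\theta^*\|\le u$. The copies are independent and are unaffected by messages. For $u\ge3\varsigma$, Markov's inequality and a union bound give

$$\Pr(\|z_{k,i}-\theta^*\|>u)\le2^J(9\varsigma^2/u^2)^{(J+1)/2}\le(6\varsigma/u)^J.$$

Since $J\ge5$, it follows that, for every $\rho\ge12\varsigma$,

$$\mathbb E(\|z_{k,i}-\theta^*\|-\rho)_+^4\le2^{-J}\rho^4\int_0^\infty\frac{4u^3\,du}{(1+u)^J}\le2^{-J}\rho^4\le(\delta\rho)^4.\tag{23}$$

Taking $\rho=12\varsigma$ gives $\|z_{k,i}-\theta^*\|_{L^2}\le24\varsigma$. We always have $\|\theta_{k,i}-z_{k,i}\|\le\rho_i=34\sigma\sqrt{J/i}$. The first choice in (22) now yields (7).

For $i\ge i^\circ$, the second choice satisfies $12\varsigma\le\rho_i$, so (23) gives $\|D_{k,i}\|_{L^4}\le\delta\rho_i$. Moreover, $\|\theta_{k,i}-\theta^*\|\le2\rho_i+D_{k,i}$, and $2\rho_i\le r_t$ for $i\ge i_t$. These facts imply (8). □

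## Appendix C: Proof of Lemma 3

Let $\mathbb E_t$ denote expectation given the history through iteration $i_t$, and put $e_l=x_{l,t}-\theta^*$. Given this history, the vectors $\hat x_{l,t}$, $l\in\mathcal C_k$, are independent. By Assumption 1,

$$\|e_l-\alpha\nabla f_l(x_{l,t})\|^2\le(1-2\beta+\kappa^2\beta^2)\|e_l\|^2\le\|e_l\|^2.\tag{24}$$

By Assumption 2 and (3), the conditional variance of $\alpha G_{l,t}$ is at most

$$\frac{\beta M_l\,r_t^2}{(1-\beta)a^2\Lambda}+\kappa^2\beta^2\|e_l\|^2.\tag{25}$$

A variance is half the mean squared distance between two independent copies, so a nonexpansive map cannot increase it. Thus (25) also bounds the conditional variance of $\hat x_{l,t}$.

Let $Q_l=\mathbb E_t\|\alpha G_{l,t}\|^2$. Then

$$Q_l\le r_t^2+2\kappa^2\beta^2\|e_l\|^2\le r_t^2+\tfrac12\|e_l\|^2,$$

so $\|Q_l\|_{L^2}\le3r_t^2$ by (8). In particular, $\|\hat x_{l,t}-\theta^*\|_{L^2}\le2r_t+\sqrt3\,r_t\le4r_t$.

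Since $(u-v)_+\le u^2/(4v)$ for $v>0$, the projection in (4) shifts the conditional mean by at most $Q_l/(4Ur_t)$. This shift has $L^2$ norm at most $r_t/U$. With (8) and (24), we get

$$\mathbb E\|\mathbb E_t\hat x_{l,t}-\theta^*\|^2\le(1-2\beta+\kappa^2\beta^2)\,\mathbb E\|e_l\|^2+\frac{5r_t^2}U.\tag{26}$$

By conditional independence and Jensen's inequality,

$$\mathbb E_t\|\bar x_{k,t}-\theta^*\|^2\le\sum_lp_l\|\mathbb E_t\hat x_{l,t}-\theta^*\|^2+\sum_lp_l^2\,\mathbb E_t\|\hat x_{l,t}-\mathbb E_t\hat x_{l,t}\|^2.$$

Take expectations and insert (25) and (26). Since $p_l^2\le p_l$ and $\sum_lp_l^2M_l/a^2=\bar\sigma_k^2$, we obtain (9). □
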